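# Late Propensities for Counterfactual Learning to Rank: Tight Limits on Training in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Learning to Rank (LTR) removes position bias from a click log by Inverse Propensity Scoring (IPS). The CounterSample algorithm of Jagerman and de Rijke samples clicks in proportion to their IPS weights and reaches normalized error $\epsilon$ with $\epsilon^{-2}$ gradient queries. It needs the propensities before its first step, although propensities are often estimated later and then revised. We determine how far its convergence rate can be improved by training before they are known.

For convex Lipschitz losses the answer is all or nothing. Let $M$ bound the IPS weights. If propensities are non-increasing in the rank, then for small $\epsilon$ it takes $\exp(\Theta((\log M/\epsilon)^{2/3}))$ advance queries to beat CounterSample by more than a constant factor. If they are arbitrary, it takes $M^{\Theta(1/\epsilon^2)}$. The lower bounds hold for every randomized learner. We match them with an algorithm, called Replay, that reproduces the output of CounterSample without any query after the propensities arrive.

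## 1 Introduction

Clicks are a cheap source of training data for rankers, but users click on what they see, and they mostly see the top of the list. Counterfactual LTR corrects for this by weighting each click with the inverse of its observation probability, or *propensity* [14]. Jagerman and de Rijke [13] showed that it pays to sample with these weights instead of multiplying gradients by them. The convergence bound of their algorithm, CounterSample, depends on the average weight instead of the largest.

Their analysis assumes that the propensities are known beforehand, and they close by noting that this is not always realistic. Propensities come from separate experiments and are re-estimated over time. By then, access to the clicks may be limited. In personal search, for example, clicks may stay on users' devices and be reachable only through gradient queries.

This suggests a way to improve on CounterSample. The losses do not depend on the propensities, so a learner could study them in advance and adjust quickly once the propensities arrive. We allow $Q$ *early* queries before that moment and $T$ *late* queries after it, and we determine the minimax error $\mathcal E(Q,T)$ up to universal constants. For $Q\ge M\ge2$,

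$$
\mathcal E(Q,T)\asymp
\begin{cases}
\min\left\{\dfrac1{\sqrt T},\ \dfrac{\log M}{(\log Q)^{3/2}}\right\}&\text{for position-based propensities,}\\[3mm]
\min\left\{\dfrac1{\sqrt T},\ \sqrt{\dfrac{\log M}{\log Q}}\right\}&\text{for arbitrary propensities.}
\end{cases}\tag{1}
$$

The first term is the rate of CounterSample started from scratch. The second is attained with no late queries. Thus combining the two phases, for instance by warm starting, gains at most a constant factor over the better phase alone.

We make three contributions:

- We prove that the rate of CounterSample remains optimal after exponentially many early queries, even if the learner also receives an arbitrary $Q$-bit summary of the losses.
- We introduce Replay, whose number of early queries is bounded independently of the number of clicks, ranks and features.
- We show that the two bounds match for all $Q$, $T$ and $M\ge2$.

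Section 2 reviews earlier work and Section 3 defines the problem. Section 4 proves the lower bounds, Section 5 analyzes Replay, and Section 6 concludes.

## 2 Related Work

### 2.1 Counterfactual LTR and Position Bias

Joachims et al. [14] introduced the objective that we study. The advantages of sampling over weighting are analyzed in [13] and, through dynamical stability, in [3]. Both analyses take the weights as given. A separate literature estimates propensities, for example from logged interventions [2].

We do not estimate propensities. We ask what it costs to receive them late.

### 2.2 Solving Many Weighted Problems at Once

Solution-path methods approximate the minimizers of a parameterized family of objectives. They are efficient when there is one parameter [8, 11]. The closest setting to ours is that of Deng et al. [7], who learn to predict the minimizer of a mixture of $K$ smooth, strongly convex losses from the mixture weights. Their squared error after $m$ training mixtures is of order $m^{-2/(2+K)}$, so the cost is exponential in $K$.

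A general alternative is to cover the set of weights in total variation and solve one problem per point. For arbitrary propensities this is exponential in the number of clicks. For position-based propensities and fixed $M$, the entropy of monotone densities [4] gives $\exp(O(1/\epsilon))$.

We reduce these costs to $\exp(O(\epsilon^{-2}))$ and $\exp(O(\epsilon^{-2/3}))$ for fixed $M$, and prove that both exponents are optimal.

### 2.3 Lower Bounds and Universal Coding

The classical lower bound [15] shows that $Q+T=\Omega(\epsilon^{-2})$. We know of no earlier bound that separates the two phases. Our proof borrows three ideas: Feldman's use of exponentially many separated directions in one convex loss [9], the sign-guessing oracle of Braun et al. [5], and the removal of advice by guessing it and repeating the challenge [1, 6].

Replay uses Shtarkov's normalized maximum likelihood distribution [17] as a proposal for rejection sampling. Selecting from samples drawn in advance is standard in channel simulation [12], and rejection sampling has been applied to training runs for machine unlearning [19]. Cube-root redundancy for monotone sources is known from Shamir [16]. We need a bound that is uniform in the alphabet size and explicit in $M$, and we derive it as a tool using the classical cyclic-shift argument [18].

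## 3 Background

### 3.1 Counterfactual LTR and CounterSample

A log contains $n$ clicks. Click $i$ has a display rank $r_i$, a propensity $p_i$, and a convex loss $f_i$ on the ball $\{w\in\mathbb R^d:\|w\|\le B\}$. A *query* $(i,w)$, with $w$ in the ball, returns $f_i(w)$ and a subgradient $\nabla f_i(w)$ of norm at most $G$. The choice of subgradients is part of the instance.

The IPS risk, the average weight and the sampling distribution of CounterSample are

$$
R_p(w)=\frac1n\sum_{i=1}^n\frac{f_i(w)}{p_i},\qquad
\bar M_p=\frac1n\sum_{i=1}^n\frac1{p_i},\qquad
a_p(i)=\frac{1}{n\bar M_p\,p_i}.
$$

The *error* of $w$ is $(R_p(w)-\min R_p)/(B\bar M_pG)$. Unless stated otherwise we rescale so that $B=G=1$. The error is then $F_p(w)-\min F_p$, where $F_p=\sum_i a_p(i)f_i$. The point $0$ has error at most 1.

For a sequence $I=(i_1,\dots,i_k)$, let $W(I)$ be the average of $w_1,\dots,w_k$, where

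$$
w_1=0,\qquad w_{t+1}=\Pi\big(w_t-k^{-1/2}\nabla f_{i_t}(w_t)\big),
$$

and $\Pi$ projects onto the ball. CounterSample draws $I$ with probability $a_p(I)=\prod_t a_p(i_t)$ and returns $W(I)$. By [13, Theorem 3], whose proof is unaffected by the projection,

$$
\mathbb E\big[F_p(W(I))\big]-\min F_p\le k^{-1/2}.\tag{2}
$$

### 3.2 Learning with Late Propensities

Fix $M\ge2$ and write $L=\log_2M$. We consider two classes of propensities:

- $\mathcal P_{\rm all}=[1/M,1]^n$;
- $\mathcal P_{\rm pos}$, the vectors in $\mathcal P_{\rm all}$ for which $p_i$ is a non-increasing function of $r_i$.

A *$(Q,T)$-learner* knows $n$, $d$, the ranks and the class. It makes at most $Q$ queries, receives $p$, makes at most $T$ more queries, and returns a point in the ball. It may be adaptive and randomized, with unlimited memory and computation. The losses and $p$ are fixed independently of its randomness.

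We write $\mathcal E(Q,T)$ for the smallest worst-case expected error of such a learner. The worst case ranges over $n$, $d$, the ranks, the losses and $p$.

Our bounds are expressed through the function

$$
H(k)=\begin{cases}
kL&\text{for }\mathcal P_{\rm all},\\
k\log_2(1+L/k)&\text{for }\mathcal P_{\rm pos}\text{ and }k\le L,\\
(L^2k)^{1/3}&\text{for }\mathcal P_{\rm pos}\text{ and }k>L.
\end{cases}
$$

For $k\ge1$ we have $H(k)\ge k^{1/3}\ge1$. Since $1+y^3\le4^y$ for $y\ge1$, it follows that

$$
k+1\le2^{2H(k)}.\tag{3}
$$

## 4 Limits of Training in Advance

### 4.1 Convergence Rate Analysis

**Theorem 1.** *There is a universal constant $c>0$ such that, for both classes, every $M\ge2$ and every integer $k\ge1$,*

$$
Q\le2^{12H(k)}\ \text{ and }\ T\le k\quad\Longrightarrow\quad\mathcal E(Q,T)\ge\frac{c}{\sqrt k}.
$$

*This remains true if the learner starts with $Q$ bits of advice that depend arbitrarily on the losses.*

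The idea is to find many propensity vectors that pull the model in different directions, and to hide an independent hard problem in each direction.

Call $p^1,\dots,p^N$ *$\mu$-separated* if there are vectors $u_1,\dots,u_n$ of norm at most 1 and unit vectors $v_1,\dots,v_N$ such that

$$
\sum_i a_{p^s}(i)\,u_i=\mu_sv_s\ \text{ with }\mu_s\ge\mu,\qquad\langle v_s,v_t\rangle\le\tfrac34\quad(s\ne t).\tag{4}
$$

Necessarily $\mu_s\le1$.

**Lemma 2.** *Let $Q\ge1$ and $T\ge0$, and suppose that the class contains $N\ge12Q(T+1)$ vectors that are $\mu$-separated. Then every $(Q,T)$-learner with $Q$ bits of advice has, on some instance, expected error at least*

$$
\tfrac1{1280}\min\{\mu,(2T+1)^{-1/2}\}.
$$

*Proof.* **The losses.** Put $J=2T+1$ and $\rho=1/(32\sqrt J)$. Write $w=(x,z)$, where $x$ lies in the space of the $u_i$ and $z\in\mathbb R^J$. For a sign matrix $\sigma\in\{\pm1\}^{N\times J}$, define

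$$
\begin{aligned}
b_s(x)&=\rho\,(32\langle v_s,x\rangle-15),\\
h_0(x,z)&=\max\Big\{0,\ \|z\|_\infty+\max_{s\ne t}\tfrac12\big(b_s(x)+b_t(x)\big)\Big\},\\
h(x,z)&=\max\Big\{h_0(x,z),\ \max_{s,j}\big(b_s(x)-\sigma_{sj}z_j\big)\Big\},\\
f_i(x,z)&=\tfrac14\Big[(\|x\|-\tfrac12)_+-\langle u_i,x\rangle+h(x,z)\Big].
\end{aligned}
$$

Since $32\rho\le1$, the function $h$ is $\sqrt2$-Lipschitz. Each $f_i$ is therefore convex and 1-Lipschitz. By (4),

$$
4F_{p^s}(x,z)=(\|x\|-\tfrac12)_+-\mu_s\langle v_s,x\rangle+h(x,z).
$$

**An accurate model reveals a row of $\sigma$.** The point given by $x=v_s/2$ and $z_j=\rho\sigma_{sj}$ lies in the ball. There $b_s=\rho$ and $b_t\le-3\rho$ for $t\ne s$, so $h=0$. Hence $\min4F_{p^s}\le-\mu_s/2$.

Say that an output $(x,z)$ *wins* for $s$ if $\sigma_{sj}z_j>0$ for every $j$. If it does not win, then $h(x,z)\ge(b_s(x))_+$. With $\Delta=(\frac12-\langle v_s,x\rangle)_+$, we get

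$$
4F_{p^s}(x,z)+\frac{\mu_s}2\ \ge\ \mu\Delta+\rho(1-32\Delta)_+\ \ge\ \min\Big\{\frac\mu{32},\rho\Big\}.
$$

The first inequality uses $\|x\|\ge\langle v_s,x\rangle$ and $\mu\le\mu_s\le1$. The second is immediate if $\Delta\ge1/32$, and otherwise the middle expression is a convex combination of $\mu/32$ and $\rho$.

An output that does not win thus has error at least $\frac1{128}\min\{\mu,J^{-1/2}\}$. It remains to show that, for independent uniform $\sigma$ and $s$, the learner wins with probability at most $9/10$.

**A query reads only one row.** Let $s(x)$ be the first index that maximizes $b_s(x)$. For $t\ne s(x)$,

$$
b_t(x)-\sigma_{tj}z_j\le\tfrac12\big(b_{s(x)}(x)+b_t(x)\big)+\|z\|_\infty\le h_0(x,z).
$$

Only row $s(x)$ is therefore needed to evaluate $h$.

To *scan* row $s$ at $z$, read the signs $\sigma_{sj}$ in order of decreasing $|z_j|$, breaking ties by index, and *stop* at the first $j$ with $\sigma_{sj}z_j\le0$. If the scan stops, that $j$ maximizes $-\sigma_{sj}z_j$. If it does not, it has read the whole row. In both cases the signs read determine a maximizing piece of the row.

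The oracle scans row $s(x)$ at $z$. As the subgradient of $h$ it uses the gradient of the maximizing piece if that piece exceeds $h_0$, and a fixed subgradient of $h_0$ otherwise. Its answer depends on $\sigma$ only through the signs read.

**The probability of winning.** By fixing the learner's random seed, we may assume that it is deterministic. We may also assume that it respects its query budgets for every advice string. Let $\alpha(\sigma)$ be the fraction of indices $s$ for which it wins when given the correct advice.

Consider the following experiment. Guess the advice uniformly at random and run the early phase once. Then play $2Q$ rounds. In each round, draw a fresh uniform $s$, run the late phase for $p^s$ from the state left by the early phase, and scan row $s$ at the output $z$. The round is won exactly when this last scan does not stop.

The guess is correct with probability $2^{-Q}$, so Jensen's inequality gives

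$$
\Pr[\text{all rounds are won}]\ge2^{-Q}\,\mathbb E[\alpha^{2Q}]\ge2^{-Q}(\mathbb E\alpha)^{2Q}.\tag{5}
$$

On the other hand, the guess is independent of $\sigma$. Conditionally on the history of the experiment, the unread signs are therefore independent and uniform. Before any round, at most $Q+2Q(T+1)\le N/4$ rows have been scanned. With probability at least $3/4$, the row drawn in that round is entirely unread.

Suppose that it is. To win, all $J$ signs of the row must be read during the round. At most $T$ of these $J$ first readings may stop a scan, because each late query stops at most once and the last scan must not stop. But each first reading stops its scan with conditional probability at least $1/2$. The winning probability is therefore at most $\Pr[\mathrm{Bin}(2T+1,\frac12)\le T]=\frac12$.

Each round is thus won with conditional probability at most $\frac14+\frac34\cdot\frac12=\frac58$. Comparing $(5/8)^{2Q}$ with (5) yields $\mathbb E\alpha\le5\sqrt2/8<9/10$. ∎

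Next we construct separated propensities. For position bias, each vector will be built from a few steps, and the $u_i$ will detect where those steps are.

**Lemma 3.** *Let $\ell\ge1$ be an integer.*

1. *With $q=\lfloor M\rfloor$, there is a log for which $\mathcal P_{\rm all}$ contains at least $q^{\ell/12}$ vectors that are $1/(5\sqrt\ell)$-separated.*
2. *For every integer $q\ge2$, there is a log for which $\mathcal P_{\rm pos}$ contains at least $q^{\ell/12}$ vectors that are $1/(8\nu\sqrt\ell)$-separated, where $\nu=\lceil q\ell/\lfloor L\rfloor\rceil$.*

*Proof.* We begin with Gilbert's greedy construction [10]. Split $\{1,\dots,q\ell\}$ into $\ell$ groups of size $q$, and consider the sets with one element in each group. Let $X$ be the size of the intersection of a fixed such set with a uniformly random one. Then

$$
\mathbb E\,q^X=(2-1/q)^\ell\le q^{2\ell/3},
$$

so Markov's inequality gives $\Pr[X>3\ell/4]\le q^{-\ell/12}$. Greedy selection yields $N\ge q^{\ell/12}$ sets $C_1,\dots,C_N$ whose pairwise intersections have size at most $3\ell/4$. With $e_g$ denoting the standard basis vectors, the unit vectors

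$$
v_s=\ell^{-1/2}\sum_{g\in C_s}e_g
$$

have pairwise inner products at most $3/4$.

In both logs the clicks are divided into *cells* of consecutive indices and even length. We put $u_i=e_g$ on the first half of cell $g$ and $u_i=-e_g$ on the second half. Thus the $u_i$ sum to zero on each cell.

**Arbitrary propensities.** Use $q\ell$ cells of two clicks. Let $1/p_i^s=M$ on the first click of each cell in $C_s$, and let $1/p_i^s=1$ elsewhere. Then

$$
\sum_i\frac{u_i}{p_i^s}=(M-1)\sqrt\ell\,v_s,\qquad\sum_i\frac1{p_i^s}=\ell(2q+M-1)\le5\ell(M-1).
$$

Dividing proves the first claim.

**Position-based propensities.** Let $D=\lfloor L\rfloor$. For $\beta=0,\dots,D-1$ in turn, lay down $\nu$ cells of $2^{\beta+1}$ clicks. This gives $D\nu\ge q\ell$ cells and $n\le\nu2^{D+1}$ clicks. Give each half-cell its own display rank, with rank numbers decreasing as $i$ increases.

Let cell $g$ have length $2^{\beta_g+1}$, and let $t_g$ be the last index in its first half. Then

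$$
t_g\le4\nu2^{\beta_g},\qquad\sum_{i\le t_g}u_i=2^{\beta_g}e_g.\tag{6}
$$

Define

$$
\frac1{p_i^s}=1+\frac{2^{D-1}}\ell\sum_{g\in C_s}2^{-\beta_g}\,\mathbf 1[i\le t_g].
$$

These weights are constant on half-cells and non-increasing in $i$. They lie between $1$ and $1+2^{D-1}\le M$. Hence $p^s\in\mathcal P_{\rm pos}$. By (6),

$$
\sum_i\frac{u_i}{p_i^s}=\frac{2^{D-1}}{\sqrt\ell}v_s,\qquad\sum_i\frac1{p_i^s}\le\nu2^{D+1}+4\nu2^{D-1}=\nu2^{D+2}.
$$

Dividing proves the second claim. ∎

*Proof of Theorem 1.* Write $H=H(k)$. We may assume that $Q=\lfloor2^{12H}\rfloor$ and $T=k$. By (3), $12Q(T+1)\le2^{18H}$. By Lemma 2, it suffices to find $2^{18H}$ vectors that are $\Omega(k^{-1/2})$-separated. We set $A=432$ and apply Lemma 3 in three cases.

- For $\mathcal P_{\rm all}$, take $\ell=Ak$. Since $\log_2\lfloor M\rfloor\ge L/2$, we have $\log_2N\ge18H$. The separation is $1/(5\sqrt{Ak})$.
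- For $\mathcal P_{\rm pos}$ with $k\le L$, take $\ell=Ak$ and $q=\lceil1+L/k\rceil\le3L/k$. Then $\log_2N\ge36H$. Since $\lfloor L\rfloor\ge L/2$, we have $\nu\le6A$, so $\nu\sqrt\ell\le6A^{3/2}\sqrt k$.
- For $\mathcal P_{\rm pos}$ with $k>L$, take $q=2$ and $\ell=A\lceil H\rceil\le2AH$. Again $\log_2N\ge36H$. Since $H\ge L$, we have $\nu\le9AH/L$. Using $H^{3/2}=L\sqrt k$, we obtain $\nu\sqrt\ell\le9\sqrt2A^{3/2}\sqrt k$. ∎

### 4.2 The Pairwise Hinge Loss

Theorem 1 concerns the class of losses for which CounterSample was analyzed. The experiments in [13] use a subclass, the pairwise hinge losses of a linear ranker. Up to an additive constant, these have the form

$$
f_i(w)=\sum_{y\in Y_i}(1-\langle w,y\rangle)_+,
$$

where $Y_i$ lists the feature differences between the clicked item and the other candidates. Without late queries, this subclass is equally hard.

**Theorem 4.** *For $T=0$, Theorem 1 holds even if every $f_i$ is a pairwise hinge loss.*

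*Proof.* It suffices to prove Lemma 2 for such losses, with $T=0$ and a smaller constant. We take $B=1$, $G=3$, $z\in\mathbb R$ and $\sigma\in\{\pm1\}^N$. Put $y_s=(v_s,-\sigma_s/10)/0.95$, which has norm below $1.06$.

Let $Y_i$ consist of $y_1,\dots,y_N$ and $2N+2$ copies of $\big((u_i,0)-\sum_sy_s\big)/(2N+2)$. The copies have norm below 1, so their hinges are affine on the ball. Using $(1-t)_+=1-t+(t-1)_+$, we find that on the ball

$$
f_i(w)=3N+2-\langle u_i,x\rangle+\sum_s(\langle w,y_s\rangle-1)_+.
$$

Term $s$ of the sum vanishes near $w$ unless $\langle v_s,x\rangle+|z|/10\ge0.95$. If this held for two indices $s\ne t$, the Cauchy–Schwarz inequality would give

$$
1.9\le\sqrt{\|v_s+v_t\|^2+0.04}\le\sqrt{3.54},
$$

which is false. Hence the subgradients have norm below 3, and each answer depends on at most one sign, whose index is determined by $w$.

Drop the constant $3N+2$. At the unit vector $(0.96\,v_s,\,0.28\,\sigma_s)$ every term of the sum vanishes, so $F_{p^s}=-0.96\mu_s$ there. If instead $\sigma_sz\le0$, then

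$$
F_{p^s}(x,z)\ge-\mu_s\langle v_s,x\rangle+(\langle v_s,x\rangle-0.95)_+\ge-0.95\mu_s.
$$

After division by $G=3$, an output that does not win has error at least $\mu/300$. The last part of the proof of Lemma 2 applies with $J=1$ and bounds the winning probability by $9/10$. ∎

### 4.3 Discussion

Theorem 1 rules out any worst-case improvement in the order of CounterSample's rate through polynomially much pretraining. The hard instances need few ranks and features. For $\mathcal P_{\rm pos}$ and $k>L$, they have $O(H(k))$ display ranks and dimension $O(k)$.

They do need losses with long descriptions. In Theorem 4, the number of candidates is of order $N$. Some such property is unavoidable, because a learner that can copy whole losses can keep a subsample of the log and run CounterSample on it later. Our bounds concern learners that see the log through queries and a summary of bounded size.

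## 5 Optimal Training in Advance

### 5.1 Replay: Rejection Sampling of Training Runs

In IPS-weighted gradient descent, the propensities enter every update. In CounterSample they only determine which sequence $I$ is drawn, and the map $I\mapsto W(I)$ does not involve them. We can therefore train on many sequences now and decide later which one to use.

For a class $\mathcal P$ and a run length $k$, define

$$
\Lambda(I)=\sup_{p\in\mathcal P}a_p(I),\qquad S_k=\sum_{I\in\{1,\dots,n\}^k}\Lambda(I).
$$

The quantity $S_k$ is the Shtarkov sum of the class [17]. It does not depend on the losses.

> **Algorithm 1: Replay**
>
> *Before the propensities are known:*
> 1. Set $U=\lceil S_k\ln(k+1)\rceil$.
> 2. Draw $I_1,\dots,I_U$ independently from the distribution $\Lambda/S_k$.
> 3. Store each $I_j$ together with the trained model $W(I_j)$.
>
> *After receiving $p$:*
>
> 4. Independently accept each $I_j$ with probability $a_p(I_j)/\Lambda(I_j)$.
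> 5. Return the model of the first accepted sequence, or $0$ if there is none.

### 5.2 Unbiasedness

**Theorem 5.** *For every $p\in\mathcal P$, Replay accepts a sequence with probability at least $1-1/(k+1)$. Conditionally on doing so, its output has exactly the distribution of the output of CounterSample after $k$ steps.*

*Proof.* One trial draws and accepts $I$ with probability

$$
\frac{\Lambda(I)}{S_k}\cdot\frac{a_p(I)}{\Lambda(I)}=\frac{a_p(I)}{S_k}.
$$

Thus each trial succeeds with probability $1/S_k$, and an accepted sequence has distribution $a_p$. All trials fail with probability $(1-1/S_k)^U\le1/(k+1)$. ∎

The proof uses no property of $W$. It applies equally to other optimizers and to non-convex losses, provided that the updates do not involve $p$.

### 5.3 Efficiency

Replay makes at most $kU$ queries, so its cost is governed by $S_k$.

**Lemma 6.** *For both classes and every log, $S_k\le2^{8H(k)}$.*

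*Proof.* For $\mathcal P_{\rm all}$ we have $a_p(i)\le M/n$, so $S_k\le M^k=2^{H(k)}$. We turn to $\mathcal P_{\rm pos}$.

**Reduction to gaps.** Number the clicks by decreasing rank, and set $\phi_p(x)=na_p(i)$ for $x\in((i-1)/n,i/n]$. Each $\phi_p$ is a non-increasing probability density on $(0,1]$ with values in $[1/M,M]$. By symmetry,

$$
S_k=k!\int_{0<x_1<\dots<x_k\le1}\ \sup_p\prod_t\phi_p(x_t)\,dx.
$$

Put $x_0=0$, $\delta_t=k(x_t-x_{t-1})$ and $\theta_t=\phi_p(x_t)$. Monotonicity gives $\sum_t\theta_t\delta_t\le k\int\phi_p=k$, and so $\prod_t\theta_t\le e^k\prod_t\theta_te^{-\theta_t\delta_t}$. Changing variables and using $k!e^k/k^k\le e\sqrt k$, we obtain $S_k\le e\sqrt k\,Z$, where

$$
Z=\int_{(0,\infty)^k}\ \max_{M\ge\theta_1\ge\dots\ge\theta_k\ge1/M}\ \prod_t\theta_te^{-\theta_t\delta_t}\,d\delta.
$$

**The shape of the maximizer.** The logarithm of the product is strictly concave in $\theta$, so the maximizer is unique. It consists of a prefix equal to $M$, then $m\ge0$ maximal constant blocks with values in $(1/M,M)$, and then a suffix equal to $1/M$. The prefix and suffix may be empty.

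We split the integral according to the lengths of these parts. In each piece, a coordinate of the prefix or suffix contributes at most $\int_0^\infty\theta e^{-\theta\delta}d\delta=1$.

Consider an interior block with length $j$, value $\vartheta$ and gaps relabeled $\delta_1,\dots,\delta_j$ with sum $y$. The whole block can be moved slightly up or down, and any initial segment can be moved slightly up. Optimality therefore gives

$$
\vartheta=j/y,\qquad\delta_1+\dots+\delta_i\ge iy/j\quad(1\le i\le j).\tag{7}
$$

For almost every vector of gaps, at most one of its $j$ cyclic shifts satisfies the inequalities in (7). Indeed, two such shifts would split the cycle into two arcs, each with mean at least $y/j$. Both means would then equal $y/j$, which happens only on a null set.

The gaps with sum in $[y,y+dy]$ have volume $y^{j-1}dy/(j-1)!$. The block thus contributes at most

$$
\frac1j\Big(\frac jy\Big)^je^{-j}\frac{y^{j-1}}{(j-1)!}\,dy=\omega_j\,|d\ln\vartheta|,\qquad\omega_j=\frac{j^je^{-j}}{j!}\le\frac1{\sqrt{2\pi j}}.
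$$

**Summing over shapes.** The logarithms of the $m$ block values are ordered and lie in an interval of length $2\ln M$. They range over a set of volume $(2\ln M)^m/m!$. Given the block lengths, there are at most $k+1$ choices for the lengths of the prefix and suffix. Hence, for every $\tau>0$,

$$
\begin{aligned}
Z&\le(k+1)\sum_{m\ge0}\frac{(2\ln M)^m}{m!}\sum_{j_1+\dots+j_m\le k}\omega_{j_1}\cdots\omega_{j_m}\\
&\le(k+1)\exp\Big(\tau k+\sqrt2L\sum_{j\ge1}\omega_je^{-\tau j}\Big).
\end{aligned}
$$

The second line follows by inserting the factor $e^{\tau(k-j_1-\dots-j_m)}\ge1$, dropping the constraint on the lengths, and using $2\ln M\le\sqrt2L$.

If $k>L$, take $\tau=(L/k)^{2/3}$. The series is at most $\int_0^\infty(2\pi u)^{-1/2}e^{-\tau u}du=(2\tau)^{-1/2}$, so the exponent is at most $2H(k)$.

If $k\le L$, take $\tau=\ln(1+L/k)$. The series is at most $(2\pi)^{-1/2}/(e^\tau-1)=(2\pi)^{-1/2}k/L$, so the exponent is at most $H(k)+k\le2H(k)$.

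In both cases $S_k\le e(k+1)^{3/2}e^{2H(k)}$. By (3) and $H(k)\ge1$, this is at most $2^{8H(k)}$. ∎

### 5.4 Convergence Rate

**Theorem 7.** *For both classes, Replay makes at most $2^{12H(k)}$ early queries and no late queries, and its expected error is at most $2/\sqrt k$.*

*Proof.* Since $S_k\ge1$, Lemma 6 and (3) give $kU\le(k+1)^2S_k\le2^{12H(k)}$. By Theorem 5 and (2), the expected error is at most $k^{-1/2}+1/(k+1)$. ∎

Together, Theorems 1 and 7 determine the whole trade-off.

**Theorem 8.** *For either class, let $M\ge2$ and $Q,T\ge0$. Let $\kappa$ be the least positive integer with $\kappa\ge T$ and $2^{12H(\kappa)}\ge Q$. Then*

$$
\frac c{\sqrt\kappa}\le\mathcal E(Q,T)\le\frac3{\sqrt\kappa}.
$$

*In particular, (1) holds for $Q\ge M$, with $1/\sqrt0=\infty$.*

*Proof.* The lower bound is Theorem 1. If $\kappa=1$, returning $0$ gives the upper bound. Otherwise $k=\kappa-1$ satisfies $T>k$ or $Q>2^{12H(k)}$. Then CounterSample or Replay, respectively, has error at most $2/\sqrt{\kappa-1}\le3/\sqrt\kappa$.

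For $Q\ge M$, the equation $H(k)=\log_2Q$ has the real solution $k=(\log_2Q)/L$ for $\mathcal P_{\rm all}$ and $k=(\log_2Q)^3/L^2$ for $\mathcal P_{\rm pos}$. Both are at least 1. Since $H(k)/k^{1/4}$ is non-decreasing, rounding and the factor 12 change the solution by at most a constant factor. This gives (1). ∎

### 5.5 Illustrative Example

The simulations in [13] use $p_i=r_i^{-\gamma}$. Suppose that the ranks are at most $K$, where $K\ge2$, and that we know this form but only know that $0\le\gamma\le\log_KM$.

Changing $\gamma$ by at most $1/(k\ln K)$ changes each $a_p(i)$ by a factor of at most $e^{1/k}$, and hence each $a_p(I)$ by a factor of at most $e$. A grid with this spacing shows that $S_k\le e(1+k\ln M)$, so Replay needs only polynomially many queries.

For fixed $M$ and $\epsilon\to0$, the cost of reaching error $\epsilon$ without late queries is as follows.

| Known in advance about the propensities | Early queries |
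|---|---|
| They are a power of the rank | $O(\epsilon^{-4}\log(1/\epsilon))$ |
| They are non-increasing in the rank | $\exp(\Theta(\epsilon^{-2/3}))$ |
| They are at least $1/M$ | $\exp(\Theta(\epsilon^{-2}))$ |

We do not claim that the first row is tight.

## 6 Conclusion

We have determined how far the rate of CounterSample can be improved by working before the propensities are known. Below an exponential number of early queries, starting CounterSample from scratch is minimax optimal up to a constant. With exponentially many, Replay does all the training in advance. Monotone position bias lowers the exponent from $\epsilon^{-2}$ to $\epsilon^{-2/3}$, and no learner can lower it further.

Three questions remain open. First, our bounds fix the exponent only up to a constant factor, and we have not tried to optimize the constants. Second, Theorem 4 treats the pairwise hinge loss only for $T=0$, and its structure may allow the two phases to help each other. Third, we count queries and summary size, so the corresponding trade-off in running time, for short candidate lists that the learner can store, is not settled.
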